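# A Short Proof of the Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy procedure for ranking and selection always samples the alternative with the largest current average. Li, Fan and Hong (2023) proved that it is sample optimal when the observations are independent and normal, the variances are bounded, and the best mean exceeds all others by a fixed amount. In that setting, a sufficiently large budget that is linear in the number of alternatives gives an explicit positive lower bound on the limiting probability of correct selection. We give a short, self-contained proof of this theorem, with the same budget threshold and the same bound. It rests on two identities for the running minimum of a sample mean. The first lists exactly the budgets at which the best alternative is selected. The second gives the density of the running minimum and yields both constants in the theorem by calculus. The same argument proves tightness under the slippage configuration with a common variance, and it covers the explore-first greedy procedure.

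*Key words:* ranking and selection, sample optimality, greedy, running minimum

## 1. Introduction

In ranking and selection (R&S), noisy observations are used to decide which of $k$ alternatives has the largest mean (Bechhofer 1954). When $k$ is large, a central question is how fast the sampling budget must grow to keep the probability of correct selection (PCS) away from zero. Linear growth is the best possible, and a procedure that achieves it is called sample optimal (Hong et al. 2022). Median elimination (Even-Dar et al. 2006) and knockout tournaments (Zhong and Hong 2022) achieve it by discarding half of the alternatives in each round.

Li, Fan and Hong (2023), hereafter LFH, showed that no elimination is needed. They consider independent normal observations with bounded variances and a fixed gap below the best mean. Their main result, Theorem 1, states that the greedy procedure is then sample optimal, and gives an explicit lower bound on its limiting PCS. Their Theorem 2 shows that the bound is tight, and their Theorem 3 allows an initial exploration phase.

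The proof of LFH starts from a sufficient condition for correct selection, written in terms of boundary-crossing times. It imports two formulas from the fluctuation theory of random walks (Siegmund 1985, Corollaries 8.39 and 8.44). Separate arguments show that a running average attains its minimum and that the expected crossing time is continuous. The boundary is then perturbed by a small parameter, several auxiliary events are estimated, and two limits are taken in turn. Tightness requires a new sufficient condition, this time for incorrect selection, and a two-sided perturbation.

We keep their crossing times and their use of the law of large numbers. We shorten the rest by following the *running* minimum of the sample mean instead of only its overall minimum. Our contributions are the following.

- We characterize correct selection by an exact pathwise identity (Lemma 1). After conditioning on the best alternative, the lower bound and its tightness both follow from it with no perturbation of the boundary.
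- We derive every property of running averages that these two theorems need from one density formula (Lemma 2). This includes the two imported formulas, so no result of fluctuation theory is assumed.
- We recover Theorems 1–3 of LFH under their original assumptions and with their original constants.

The theorems are those of LFH, and only the proof is our contribution. We do not treat their results on good selection or on the seeded procedure.

Three remarks place the proof in the literature. First, later work extends the boundary-crossing analysis to top-$m$ selection (Li et al. 2024) and to upper confidence bound algorithms (Li et al. 2025). The latter simplifies the analysis by selecting the most frequently sampled alternative, which changes the procedure. We keep the original selection rule.

Second, running minima are a familiar tool for index policies, for example as the prevailing charges of Weber (1992). For greedy bandits, Bayati et al. (2020) use the probability that an average never crosses a level, and Zhou et al. (2026) compare minimal scores to find the arm on which the policy eventually settles. Lemma 1 is in this spirit, but it decides the outcome at every finite budget.

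Third, the formulas in Lemma 2 are classical (Sparre Andersen 1954, Spitzer 1956), and the rotation argument in its proof is Spitzer's cycle lemma. Our density formula splits a random walk at the end of the first face of its convex minorant. Abramson and Pitman (2011) develop such decompositions in much greater generality.

Section 2 formulates the problem, and Section 3 proves the pathwise identity. Section 4 proves sample optimality and tightness, Section 5 adds the exploration phase, and Section 6 concludes. The two lemmas on running averages are proved in the e-companion that follows the references.

## 2. Problem Statement

The $j$th observation of alternative $i\in\{1,\ldots,k\}$ is $X_{ij}=\mu_i+\sigma_iZ_{ij}$, where the $Z_{ij}$ are independent standard normal variables. We use one infinite array $(Z_{ij})$ for all $k$, which does not change the PCS for any $k$. Write $\bar X_i(n)$ and $\bar Z_i(n)$ for the averages of the first $n$ terms. Alternative 1 has the largest mean, and the PCS is the probability that it is selected.

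### 2.1. Sample Optimality

A procedure with total budget $B$ is *sample optimal* if $\liminf_{k\to\infty}\mathrm{PCS}>0$ when $B=ck$, for some constant $c$. A noninteger budget is rounded up. We work under the assumption of LFH.

**Assumption 1.** *There are constants $\gamma,\bar\sigma>0$ such that, for every $k$, we have $\mu_i\le\mu_1-\gamma$ for all $i\ge2$ and $\sigma_i\le\bar\sigma$ for all $i$.*

The parameters of the inferior alternatives may change with $k$. Shifting all means has no effect on the procedure, so we take $\mu_1$ to be fixed. We also fix $\sigma_1$, which appears in the limiting bound. Remark 1 covers the case in which it varies.

### 2.2. The Greedy Procedure

Let $n_i$ be the current sample size of alternative $i$. We call $\sum_i n_i$ the *time*, and we call the alternative with the largest $\bar X_i(n_i)$ the *leader*.

**Procedure 1 (Greedy).** Sample each alternative once. While the time is less than $B$, sample the leader. Select the leader at time $B$.

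Almost surely, $\bar X_1(n)\ne\bar X_i(l)$ for all $i\ge2$ and all $n,l\ge1$. We work on this event throughout. Any other ties may be broken arbitrarily.

## 3. The Running-Minimum Perspective

Define the running minimum of the best alternative, the crossing time of a level $b$, and the total crossing time of the inferior alternatives by

$$
M_n=\min_{1\le j\le n}\bar X_1(j),\qquad N_i(b)=\inf\{n\ge1:\bar X_i(n)<b\},\qquad T_k(b)=\sum_{i=2}^kN_i(b),
$$

with $\inf\emptyset=\infty$. When alternative 1 leads, every other alternative has been sampled just long enough to fall below the running minimum. The following deterministic lemma makes this precise.

**Lemma 1.** *For every integer $B\ge k$, the greedy procedure selects alternative 1 if and only if*

$$
B=n+T_k(M_n)\quad\text{for some }n\ge1. \tag{3.1}
$$

*Proof.* Let the procedure run without stopping, and fix $n$. While $n_1\le n$, the average of alternative 1 is at least $M_n$, so no alternative below $M_n$ is sampled. Hence $n_i\le N_i(M_n)$ for all $i\ge2$ during this period.

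Suppose that alternative 1 leads with $n_1=n$. It has then led with each of the sample sizes $1,\ldots,n$, and in particular with average $M_n$. All others were below $M_n$ at that moment, so $n_i\ge N_i(M_n)$ for all $i\ge2$. The current time is therefore exactly $n+T_k(M_n)$.

Conversely, if $T_k(M_n)<\infty$, the upper bounds on the $n_i$ force the period $n_1\le n$ to end. Thus alternative 1 does lead with $n_1=n$, and it does so at time $n+T_k(M_n)$. ∎

Inequality (3.2) of LFH corresponds to the "if" direction, restricted to those $n$ at which the overall minimum has already been reached. Keeping the earlier $n$ turns their sufficient condition into an equivalence.

## 4. Sample Optimality of the Greedy Procedure

### 4.1. Preliminaries on the Running Average

Let $\bar Z(n)$ be the running average of independent standard normal variables $Z_1,Z_2,\ldots$, whose density and distribution function we denote by $\phi$ and $\Phi$. Put

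$$
Z^*=\inf_{n\ge1}\bar Z(n),\qquad \tilde N(x)=\inf\{n\ge1:\bar Z(n)<x\},\qquad C(x)=\exp\left(\sum_{j=1}^\infty\frac{\Phi(-\sqrt j\,x)}{j}\right).
$$

We write $Z_i^*$ and $\tilde N_i(x)$ for the same quantities computed from $\bar Z_i$.

**Lemma 2.** *On $(0,\infty)$, the function $C$ is finite, continuous and strictly decreasing, with limits $C(0+)=\infty$ and $C(\infty)=1$. For every $x>0$,*

$$
\mathrm E[\tilde N(x)]=C(x)\qquad\text{and}\qquad\Pr\{Z^*>-x\}=1/C(x). \tag{4.1}
$$

*Almost surely, $Z^*$ is negative and is attained at a finite index.*

The proof, given in EC.1, computes the density of $\min_{j\le n}\bar Z(j)$. Summing over $n$ gives the first formula in (4.1), and letting $n\to\infty$ gives the second.

By Lemma 2, the minimum $M=\min_{n\ge1}\bar X_1(n)$ exists almost surely. Let $\tau$ be the first index at which $\bar Z_1$ attains its minimum. Then $\tau<\infty$, and $M_n=M$ for all $n\ge\tau$.

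### 4.2. Sample Optimality

Once the path of alternative 1 is fixed, condition (3.1) involves only finitely many levels $M_n$, and none of them is random. The law of large numbers can be applied at these levels directly.

**Theorem 1 (LFH, Theorem 1).** *In the normal model of Section 2, suppose that Assumption 1 holds and that $B=ck$ with $c>C(\gamma/\bar\sigma)$. Let $\gamma_0\in(0,\gamma)$ be the unique solution of $C((\gamma-\gamma_0)/\bar\sigma)=c$. Then the greedy procedure satisfies*

$$
\liminf_{k\to\infty}\mathrm{PCS}\ \ge\ \Pr\left\{\min_{n\ge1}\bar X_1(n)>\mu_1-\gamma_0\right\}=\frac1{C(\gamma_0/\sigma_1)}>0 .
$$

*Proof.* Lemma 2 gives the existence and uniqueness of $\gamma_0$ and the value of the probability.

Condition on the path of alternative 1, which is independent of the other paths, and suppose that $M>\mu_1-\gamma_0$. Put $x=(M-\mu_1+\gamma)/\bar\sigma$. Then $x>(\gamma-\gamma_0)/\bar\sigma>0$, so $C(x)<c$. For $i\ge2$, Assumption 1 shows that $\bar Z_i(n)<x$ implies $\bar X_i(n)<\mu_1-\gamma+\bar\sigma x=M$. Hence $N_i(M)\le\tilde N_i(x)$, and the strong law of large numbers gives

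$$
\frac{\tau+T_k(M)}{k}\le\frac{\tau+\sum_{i=2}^k\tilde N_i(x)}{k}\longrightarrow C(x)<c\quad\text{a.s.}
$$

For all large $k$, the integer $n=B-T_k(M)$ is therefore at least $\tau$, and it satisfies (3.1). Thus, almost surely on $\{M>\mu_1-\gamma_0\}$, the selection is correct for all large $k$. Fatou's lemma completes the proof. ∎

**Remark 1.** Suppose that $\sigma_1$ varies with $k$ and is eventually at most $s>0$. The index $\tau$ does not depend on $k$, and $M\ge\mu_1+sZ_1^*$ for large $k$. Using this lower bound in the definition of $x$ gives $\liminf\mathrm{PCS}\ge1/C(\gamma_0/s)$. Applying this along subsequences on which $\sigma_1$ converges gives $\liminf\,[\mathrm{PCS}-1/C(\gamma_0/\sigma_1)]\ge0$.

### 4.3. Tightness of the PCS Lower Bound

Because Lemma 1 is an equivalence, it also gives the matching upper bound.

**Theorem 2 (LFH, Theorem 2).** *In the setting of Theorem 1, suppose that $\mu_i=\mu_1-\gamma$ for all $i\ge2$ and $\sigma_i=\bar\sigma=\sigma$ for all $i$. Then*

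$$
\lim_{k\to\infty}\mathrm{PCS}=\Pr\left\{\min_{n\ge1}\bar X_1(n)>\mu_1-\gamma_0\right\}=\frac1{C(\gamma_0/\sigma)} .
$$

*Proof.* Write $b_0=\mu_1-\gamma_0$. For each fixed $b$, the strong law for nonnegative variables gives

$$
T_k(b)/k\longrightarrow g(b):=\mathrm E\big[\tilde N\big((b-\mu_1+\gamma)/\sigma\big)\big]\in[1,\infty]\quad\text{a.s.}
$$

The function $g$ is nonincreasing. By Lemma 2, it is strictly decreasing near $b_0$, and $g(b_0)=c$.

Almost surely no $M_n$ equals $b_0$. Condition on such a path of alternative 1, and suppose that $M<b_0$. Then $g(M)>c$, so $T_k(M)>B$ for large $k$, which rules out every $n\ge\tau$ in (3.1). Each of the finitely many $n<\tau$ is also ruled out for large $k$, because $(n+T_k(M_n))/k\to g(M_n)\ne c$.

Fatou's lemma now gives $\liminf(1-\mathrm{PCS})\ge\Pr\{M<b_0\}=1-\Pr\{M>b_0\}$. Together with Theorem 1, this proves the claim. ∎

### 4.4. Insights behind the Simplification

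The table shows what replaces each step of the original proof.

| Step | LFH | This paper |
|---|---|---|
| Outcome of the procedure | Separate sufficient conditions for success and failure | One equivalence, Lemma 1 |
| The two formulas in (4.1) | Cited from fluctuation theory | Both derived from one density |
| Continuity of $C$ | Separate proof | $\log C$ is an integral |
| Attainment of the minimum | Separate proof by contradiction | Immediate from (4.1) and $\bar Z(n)\to0$ |
| The limit $k\to\infty$ | Perturbed boundaries, auxiliary events and a second limit | The strong law at finitely many levels |

The perturbation in LFH creates slack between the budget and the total crossing time. After conditioning on alternative 1, that slack is already present, since $M>\mu_1-\gamma_0$ gives the strict inequality $C(x)<c$.

## 5. The Explore-First Greedy Procedure

The explore-first greedy (EFG) procedure of LFH takes $n_0\ge1$ initial observations from each alternative and then continues as in Procedure 1. Define

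$$
C(x;n_0)=\mathrm E\big[\inf\{n\ge n_0:\bar Z(n)<x\}\big].
$$

The following lemma, proved in EC.2, supplies the facts needed to repeat Section 4.

**Lemma 3.** *On $(0,\infty)$, the function $C(\cdot\,;n_0)$ is finite, continuous and strictly decreasing, with $C(0+;n_0)=\infty$. Almost surely, $\inf_{n\ge n_0}\bar Z(n)$ is negative and is attained.*

**Theorem 3 (LFH, Theorem 3).** *In the normal model of Section 2, suppose that Assumption 1 holds. Fix $n_0\ge1$, and let $B=ck$ with $c>C(\gamma/\bar\sigma;n_0)$. Let $\gamma_0\in(0,\gamma)$ be the unique solution of $C((\gamma-\gamma_0)/\bar\sigma;n_0)=c$. Then the EFG procedure satisfies*

$$
\liminf_{k\to\infty}\mathrm{PCS}\ \ge\ \Pr\left\{\min_{n\ge n_0}\bar X_1(n)>\mu_1-\gamma_0\right\}.
$$

*If $\mu_i=\mu_1-\gamma$ for all $i\ge2$ and $\sigma_i=\bar\sigma$ for all $i$, then the PCS converges to the right-hand side.*

*Proof.* Start the sample-size index at $n_0$ instead of 1 in the definitions of $M_n$, $M$, $\tau$, $N_i$ and $\tilde N_i$. The proof of Lemma 1 shows that, for $B\ge n_0k$, the selection is correct exactly when $B=n+T_k(M_n)$ for some $n\ge n_0$. Apart from evaluating the final probability, the proofs of Theorems 1 and 2 use only the properties of the mean crossing time and of the minimum listed in Lemma 3. They therefore apply with $C(\cdot\,;n_0)$ in place of $C$. ∎

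For fixed $\gamma_0\in(0,\gamma)$, the bound in Theorem 3 tends to 1 as $n_0\to\infty$, by the strong law. Choosing $n_0$ large and $c=C((\gamma-\gamma_0)/\bar\sigma;n_0)$ thus recovers the consistency of the EFG procedure under Assumption 1.

## 6. Concluding Remarks

The best alternative leads exactly at the times $n+T_k(M_n)$, and its running minimum $M_n$ takes only finitely many values. For independent normal observations under Assumption 1, these two facts reduce the sample optimality of the greedy procedure to the strong law of large numbers. They also give tightness under the slippage configuration with a common variance. The density of the same running minimum supplies the constants.

Lemma 1 uses neither normality nor the fact that the scores are averages. It holds whenever each score depends only on that alternative's own observations, the largest score is sampled and selected, and alternative 1 is never tied. It may therefore be useful for analyzing other procedures of this form.

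---

## E-Companion

### EC.1. Proof of Lemma 2

Let $h_j(y)=\phi(\sqrt j\,y)/\sqrt j$ and $h=\sum_{j\ge1}h_j$. For every $x>0$, this series converges uniformly on $[x,\infty)$, so $h$ is positive and continuous on $(0,\infty)$. Termwise integration and the bound $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$ give

$$
\log C(x)=\int_x^\infty h(y)\,dy<\infty .
$$

Hence $C'=-hC<0$ and $C(\infty)=1$. Also $C(0+)=\infty$, because $\sum_j1/(2j)$ diverges.

**The density of the running minimum.** Let $p_n(y)=\Pr\{\min_{j\le n}\bar Z(j)\ge y\}=\Pr\{\tilde N(y)>n\}$, with $p_0=1$. We claim that $\min_{j\le n}\bar Z(j)$ has density

$$
\sum_{j=1}^n h_j(y)\,p_{n-j}(y). \tag{EC.1}
$$

The minimizing index is almost surely unique. It equals $j$ exactly when both of the following hold:

1. Every running average of $Z_1,\ldots,Z_j$ is at least $\bar Z(j)$.
2. Every running average of $Z_{j+1},\ldots,Z_n$ is at least $\bar Z(j)$.

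Given $Z_1,\ldots,Z_j$, the second event has probability $p_{n-j}(\bar Z(j))$.

For the first event, consider the $j$ cyclic rotations of $(Z_1,\ldots,Z_j)$, which have the same distribution and the same average. Put $D_r=\sum_{l=1}^r(Z_l-\bar Z(j))$ for $0\le r<j$. The rotation that starts at $Z_{r+1}$ has centered partial sums $D_{r+l}-D_r$, with indices taken modulo $j$. It therefore satisfies the first condition exactly when $D_r$ is the smallest of $D_0,\ldots,D_{j-1}$. These values are almost surely distinct, so exactly one rotation qualifies. Hence the first event has conditional probability $1/j$ given $\bar Z(j)$. Since $\bar Z(j)$ has density $jh_j$, summing over $j$ proves (EC.1).

**The two formulas.** For $x>0$, put

$$
u(x)=\mathrm E[\tilde N(x)]=\sum_{n\ge0}p_n(x),\qquad v(x)=\Pr\{Z^*\ge-x\}=\lim_{n\to\infty}p_n(-x).
$$

The function $u$ is nonincreasing, and it is finite because $p_n(x)\le\Phi(-\sqrt n\,x)$ for $n\ge1$.

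Integrate (EC.1) over $[x,\infty)$ and sum over $n\ge1$. Next, integrate it over $(-\infty,-x)$ and let $n\to\infty$, using the symmetry of each $h_j$ and domination by $h$. The two results are

$$
u(x)=1+\int_x^\infty h(y)u(y)\,dy,\qquad v(x)=1-\int_x^\infty h(y)v(y)\,dy .
$$

Both $u$ and $v$ are bounded on each $[x,\infty)$. These equations therefore show that they are continuous and tend to 1 at infinity, and then that $u'=-hu$ and $v'=hv$. Since $C'=-hC$, the functions $u/C$ and $vC$ are constant, and both equal 1. The continuity of $v$ gives $\Pr\{Z^*=-x\}=0$, so (4.1) follows.

**Attainment.** Letting $x\downarrow0$ in (4.1) gives $\Pr\{Z^*\ge0\}=0$. By the strong law, $\bar Z(n)\to0$ almost surely. A sequence that tends to zero and has a negative infimum attains that infimum. ∎

### EC.2. Proof of Lemma 3

The tail-sum formula for an expectation gives

$$
C(x;n_0)=n_0+\sum_{n\ge n_0}\Pr\left\{\min_{n_0\le j\le n}\bar Z(j)\ge x\right\}.
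$$

Each summand is continuous and nonincreasing in $x$, and the first is strictly decreasing. The summand with index $n$ is at most $\Phi(-\sqrt n\,x)$, so the series converges uniformly on $[a,\infty)$ for every $a>0$. Moreover, $C(x;n_0)\ge C(x)\to\infty$ as $x\downarrow0$. This proves the first statement.

By Lemma 2, the stopping time $\tilde N(0)$ is almost surely finite, and the observations up to that time have a negative sum. The later observations are again independent standard normal variables. Repeating the argument gives $n_0$ consecutive nonempty blocks with negative sums, so $\bar Z(n)<0$ for some $n\ge n_0$. The infimum over $n\ge n_0$ is therefore negative, and it is attained because $\bar Z(n)\to0$. ∎
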